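# The Cost of Inter-Association in Independence Testing for Mixed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider testing independence between $r$ positive continuous variables and $r$ count variables whose joint law is associated and has bounded average means. The alternatives lie at a fixed bounded Lipschitz distance from independence. Let $s$ bound the sum of the off-diagonal covariances within each vector, and let $k=\min(r,1+s)$. We show that, for large $r$, the logarithm of the minimax sample size is of exact order $k\log(er/k)$. Hence polynomially many observations suffice if and only if $s$ stays bounded. This order is attained by the statistic $I_n$ of Bucalo Jelić, Cuparić and Milošević, applied to truncated data with large tuning parameters. For bounded data with counts in $\{0,\dots,m\}$ and a small fixed distance, the sample size is $(m+1)^{r+O(\sqrt r)}$ as soon as $s\ge 3m^2r$. In contrast, for bounded data that are increasing functions of independent variables, it is of exact order $s^2$ when $r\le s\le r^2$.

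## 1 Introduction

No test of independence has uniform power against all alternatives, so the sample size that a test needs depends on what is assumed about the dependence. Optimal rates are known for contingency tables (see [4]), for smooth densities (see [1]) and for alternatives described by rank correlations (see [8]). Order restrictions can reduce the cost of dimension from exponential to polynomial. This happens when testing uniformity of monotone distributions (see [12]) and total independence in ferromagnetic Ising models (see [3]).

A standard notion of positive dependence is association, introduced in [5]. A vector $Z$ is *associated* if $\operatorname{Cov}(f(Z),g(Z))\ge0$ for all increasing $f,g$ for which the covariance exists. Here and below, increasing means coordinatewise nondecreasing. Independent variables are associated, and association is preserved by increasing maps and by joining independent vectors. Two blocks of an associated vector are independent if their cross-covariances vanish, and Newman's inequalities [9] quantify this fact. One might therefore expect their independence to be easy to test.

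For $X\in\mathbb R_+^r$ and $Y\in\mathbb N_0^r$, Bucalo Jelić, Cuparić and Milošević [2] proposed the statistic $I_n$, which is the sample covariance of
$$\prod_{i=1}^r\frac1{X_i+a}\qquad\text{and}\qquad\prod_{j=1}^r\frac1{Y_j+b+1}.$$
Its standardized version performed best in their power study, which used positively dependent copulas. They also reported that dependence *within* the two vectors, which they call inter-association, lowers the power, and more so in higher dimensions. We determine how much inter-association can cost in the worst case, and how much of this cost a different test could avoid.

Write $|z|=\sum_i z_i$ and $Pf=\int f\,dP$. We measure inter-association by
$$S(Z)=\sum_{i\ne j}\operatorname{Cov}(Z_i,Z_j).$$
For the law $P$ of $(X,Y)$, let $Q=P_X\otimes P_Y$ and define
$$\rho(P)=\sup\{Pf-Qf:\ 0\le f\le1,\ |f(z)-f(z')|\le\|z-z'\|_1\},\qquad \kappa(P)=\operatorname{Cov}(|X|,|Y|).$$
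For integer-valued vectors, $\rho(P)$ is the total variation distance $d_{TV}(P,Q)$.

Fix $M\ge2$ and $m\in\mathbb N$. We use three classes of laws.

- $\mathcal A(r,s)$ consists of the associated laws on $\mathbb R_+^r\times\mathbb N_0^r$ with finite second moments and absolutely continuous $X$, such that $E|X|,E|Y|\le Mr$ and $S(X),S(Y)\le s$.
- $\mathcal A_m(r,s)$ is the subclass, for $M=2m$, in which $X\in(0,2m]^r$ and $Y\in\{0,\dots,m\}^r$.
- $\mathcal F_m(r,s)\subset\mathcal A_m(r,s)$ consists of the *monotone factor models*, in which $(X,Y)$ is an increasing function of finitely many independent real variables.

Fix $\varepsilon\in(0,1)$. For a class $\mathcal C$, let $n^*(\mathcal C)$ be the smallest size of an i.i.d. sample for which some test has level at most $1/4$ on $\{P\in\mathcal C:P=Q\}$ and power at least $3/4$ on $\{P\in\mathcal C:\rho(P)\ge\varepsilon\}$. Put
$$k=\min(r,1+s),\qquad \Psi=k\log(er/k),$$
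and notice that $\Psi\ge1+\log r$. Positive constants $c,C$, and the meaning of "large", depend only on $\varepsilon$, $M$ and $m$. For large $r$ we prove that
$$\begin{aligned}
\log n^*(\mathcal A(r,s))&\asymp\Psi &&\text{for all } s\ge0,\\
n^*(\mathcal A_m(r,s))&=(m+1)^{r+O(\sqrt r)} &&\text{for } s\ge3m^2r,\ \varepsilon\le1/36,\\
n^*(\mathcal F_m(r,s))&\asymp s^2 &&\text{for } r\le s\le r^2.
\end{aligned}$$
In particular, an average within-vector covariance of order $1/r$ can already make the problem exponentially hard. To our knowledge, the dependence of the minimax sample size on $r$ and $s$ has not been determined before.

In the next section we derive upper bounds for $I_n$. Section 3 contains the matching lower bounds for arbitrary tests, which rest on a construction of associated laws with nearly vanishing cross-covariances. Monotone factor models are treated in Section 4.

## 2 Power properties of $I_n$

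We start with Newman's domination argument (see [9]) and two of its consequences.

**Lemma 2.1.** *Let $(X,Y)$ be associated.*

*(a) If $F\pm f$ and $G\pm g$ are increasing and square integrable, then $|\operatorname{Cov}(f,g)|\le\operatorname{Cov}(F,G)$.*

*If, in addition, $(X,Y)$ takes finitely many values in $\mathbb N_0^{2r}$, then*

*(b) $|\operatorname{Cov}(f(X),g(Y))|\le4\|f\|_\infty\|g\|_\infty\,\kappa$ for all bounded $f,g$;*

*(c) $\sum_{j=1}^r d_{TV}(P,\,P_{X,Y_{-j}}\otimes P_{Y_j})\le2(S(Y)+\kappa)$, where $Y_{-j}$ is $Y$ without its $j$th component.*

**Proof of Lemma 2.1.** For (a), add the nonnegative quantities $\operatorname{Cov}(F+f,G\mp g)$ and $\operatorname{Cov}(F-f,G\pm g)$. Part (b) follows because $2\|f\|_\infty|x|\pm f(x)$ is increasing on the integer lattice.

For (c), let $Z=(X,Y_{-j})$. A function with values in $[0,1]$ can be written as $f_0(Z)+\sum_{t\ge1}1\{Y_j\ge t\}f_t(Z)$ with $|f_t|\le1$. By (a), its expectations under the two laws differ by at most
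$$\sum_{t\ge1}2\operatorname{Cov}(1\{Y_j\ge t\},|Z|)=2\operatorname{Cov}(Y_j,|Z|).$$
Summing over $j$ completes the proof. ∎

Part (b) controls only products $f(X)g(Y)$, whereas $\rho$ involves general functions of $(X,Y)$. The next lemma bridges this gap. Throughout this section,
$$\eta=\varepsilon^2/48,\qquad \tau=\lceil Mr/\eta\rceil .$$

**Lemma 2.2.** *Let $(X,Y)$ be associated and take finitely many values in $\mathbb N_0^{2r}$. Suppose that $\beta=d_{TV}(P,Q)\ge\varepsilon/2$.*

*(a) If $E|Y|\le Mr$ and $S(Y)\le s$, then $\kappa\ge e^{-C\Psi}$.*

*(b) If $Y$ takes at most $N$ values, then $\kappa\ge c/\sqrt N$.*

**Proof of Lemma 2.2.** (a) We may assume that $\kappa\le1$. Let $g=\sqrt{dP/dQ}$. We first approximate $g$ by a function $\phi$ of low rank, and then show that $\phi^2$ separates $P$ from $Q$.

Let $\pi=\bigotimes_jP_{Y_j}$, and let $L_x$ and $L$ be the densities of $P_{Y|X=x}$ and $P_Y$ with respect to $\pi$. Put $g_x=\sqrt{L_x}$, so that $g(x,y)=g_x(y)/\sqrt{L(y)}$. Let $E_j$ denote integration over $y_j$ under $\pi$. Since $E_j$ is an orthogonal projection,
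$$\|g_x-E_jg_x\|_{L^2(\pi)}^2\le\big\|g_x-\sqrt{E_jL_x}\big\|_{L^2(\pi)}^2\le\|L_x-E_jL_x\|_{L^1(\pi)}.$$
Let $g_x=\sum_{A\subset\{1,\dots,r\}}g_{x,A}$ be the Hoeffding decomposition in $L^2(\pi)$. Summing over $j$, averaging over $X$ and applying Lemma 2.1(c), we get
$$E\sum_A\#A\,\|g_{X,A}\|^2_{L^2(\pi)}\le4(s+1).$$
Take $K=\min(r,\lceil4(s+1)/\eta\rceil)$. The terms with $\#A>K$ then have total expected squared norm at most $\eta$.

Setting an approximation of $g$ equal to zero for $y\in B$ increases its squared $L^2(Q)$ error by at most $Q(g^21_B)=P_Y(B)$. Since $P(|Y|>\tau)\le\eta$, the function
$$\frac{1\{|y|\le\tau\}}{\sqrt{L(y)}}\sum_{\#A\le K}g_{x,A}(y)$$
approximates $g$ with squared error at most $2\eta$. For every $x$, it lies in the space $\mathcal V\subset L^2(P_Y)$ spanned by the functions
$$1\{y_A=t\}\,1\{|y|\le\tau\}/\sqrt{L(y)},\qquad \#A=K,\quad t\in\mathbb N_0^A,\quad |t|\le\tau .$$
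As $k\le K\le Ck$ and $\tau\le Cr$,
$$R:=\dim\mathcal V\le\binom rK\binom{\tau+K}{K}\le e^{C\Psi}.$$

Let $e_1,\dots,e_R$ be an orthonormal basis of $\mathcal V$, and let $\sum_iu_i(x)e_i$ be the orthogonal projection of $g(x,\cdot)$ onto $\mathcal V$. It also has squared $L^2(Q)$ error at most $2\eta$. Moreover $\sum_iu_i(x)^2\le1$, because $g(x,\cdot)$ has norm one. Put $w_i=e_i\,1\{\sum_le_l^2\le R/\eta\}$ and
$$\phi(x,y)=\sum_{i=1}^Ru_i(x)w_i(y).$$
By Markov's inequality the discarded values of $y$ have probability at most $\eta$. Hence $\delta=\|\phi-g\|_{L^2(Q)}\le\sqrt{3\eta}=\varepsilon/4$.

Since $Qg^2=1$, expanding the squares gives
$$P\phi^2-Q\phi^2=Q(g\phi-1)^2-Q(\phi-g)^2 .$$
By the Cauchy–Schwarz inequality,
$$Q|g\phi-1|\ge Q|g^2-1|-Q(g|\phi-g|)\ge2\beta-\delta .$$
Therefore
$$P\phi^2-Q\phi^2\ge(2\beta-\delta)^2-\delta^2=4\beta(\beta-\delta)\ge\varepsilon^2/2 .$$
On the other hand, $\phi^2$ is the sum of the $R^2$ products $(u_iu_l)(x)(w_iw_l)(y)$. By Lemma 2.1(b), $P\phi^2-Q\phi^2\le4R^3\kappa/\eta$. This proves (a).

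(b) We use the classical comparison of mixing coefficients (see [13]). Let $\Delta=P-Q$ and let $\sigma_y$ be independent random signs. By the inequalities of Cauchy–Schwarz and Khintchine, followed by Lemma 2.1(b),
$$2\beta=\sum_{x,y}|\Delta(x,y)|\le\sqrt{3N}\;E\sum_x\Big|\sum_y\sigma_y\Delta(x,y)\Big|\le4\sqrt{3N}\,\kappa .\qquad∎$$

**Theorem 2.3.** *Replace each observed component by its minimum with $\tau$, take $a=b+1=r\tau$, and reject independence when $a^{2r}I_n>3/\sqrt n$. This test has level at most $1/4$. Its power at a law $P$ with $\rho(P)\ge\varepsilon$ is at least $3/4$ if*

- *$P\in\mathcal A(r,s)$ and $n\ge e^{C\Psi}$, or*
- *$P\in\mathcal A_m(r,s)$ and $n\ge Cr^{10}(m+1)^r$.*

**Proof of Theorem 2.3.** Truncation preserves association and, by Lemma 2.1(a), does not increase $S(Y)$. It changes an observation with probability at most $2\eta$, under both $P$ and $Q$. From now on $(X,Y)$ denotes the truncated vector, for which $\rho\ge\varepsilon-4\eta\ge3\varepsilon/4$.

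Let $h=\varepsilon/(8r)$ and, for $\omega\in[0,1)$, let $X^\omega_i=\lfloor X_i/h+\omega\rfloor$. The vector $(X^\omega,Y)$ is associated. Since $\|hX^\omega-X\|_1\le\varepsilon/8$, its total variation distance from independence is at least $\varepsilon/2$. Lemma 2.2 gives $\operatorname{Cov}(|X^\omega|,|Y|)\ge\kappa_0$, where $\kappa_0=e^{-C\Psi}$ in the first case and $\kappa_0=c(m+1)^{-r/2}$ in the second. As $\int_0^1X_i^\omega\,d\omega=X_i/h$, we obtain
$$\operatorname{Cov}(|X|,|Y|)\ge h\kappa_0 .$$

Let $u(x)=\prod_i(1+x_i/a)^{-1}$. On $[0,\tau]^r$ we have $-\partial_iu\ge1/(2ea)$. Thus, by Lemma 2.1(a),
$$I:=\operatorname{Cov}(u(X),u(Y))\ge\frac{h\kappa_0}{(2ea)^2}\ge c\,r^{-5}\kappa_0 .$$

The statistic $a^{2r}I_n$ is the sample version of $I$. Its error is at most the sum of the errors of three sample means of $[0,1]$-valued variables. Under any law, the error therefore has $L^2$ norm at most $3/(2\sqrt n)$, and it exceeds $3/\sqrt n$ in absolute value with probability at most $1/4$. This gives the level, and it gives the power when $n>36/I^2$. ∎

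**Remark 2.4.** The test does not depend on $s$, and the proof does not use the bound on $S(X)$. On $\mathcal A_m(r,s)$ the truncation has no effect.

## 3 From $I_n$ to arbitrary tests: Lower bounds

A random perturbation of a product law is hard to detect (see [10]), but it usually destroys association. In this section we show that inter-association can absorb such a perturbation almost entirely.

### 3.1 Coupling two associated vectors

Let $\mu$ be an associated law on a finite set $\Omega\subset\mathbb R^d$, and write $\tilde F=F-\mu F$. Let $\Lambda$ be a linear functional such that, for all increasing $F,G$,
$$\Lambda(F)\Lambda(G)\le\tfrac13\operatorname{Cov}_\mu(F,G).\tag{1}$$
We call $h:\Omega\to\mathbb R$ *admissible* if $\mu h=0$ and, for all increasing $F,G$,
$$|\mu(hF)|\le\Lambda(F),\qquad|\mu(h\tilde F\tilde G)|\le\tfrac13\operatorname{Cov}_\mu(F,G).\tag{2}$$

**Lemma 3.1.** *Let $Q=\mu\otimes\mu$. Let $H\ge-1$ be a function on $\Omega^2$ all of whose sections $H(w,\cdot)$ and $H(\cdot,w')$ are admissible. Suppose that*
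$$\int H(w,w')F(w)G(w')\,dQ\ge0\quad\text{for all increasing }F,G.\tag{3}$$
*Then $P=(1+H)Q$ is an associated law with both marginals equal to $\mu$.*

**Proof of Lemma 3.1.** The statement about the marginals holds because the sections are centered. Let $f,g$ be increasing on $\Omega^2$, with $Qf=Qg=0$. Define the increasing centered functions
$$f_1(w)=\mu f(w,\cdot),\qquad f_2(w')=\mu f(\cdot,w'),$$
and define $g_1,g_2$ likewise. Then $Q(fg)=A+B$, where
$$A=Q\big((f-f_2)(g-g_2)\big)\ge0,\qquad B=\operatorname{Cov}_\mu(f_2,g_2)\ge0 .$$

We integrate $H$ against the identity
$$fg=(f-f_2)(g-g_2)+fg_2+f_2g-f_2g_2 .$$
By (2) for the sections $H(\cdot,w')$, the first term contributes at least $-A/3$. The last term contributes zero. By (3), and by (2) for the sections $H(w,\cdot)$,
$$Q(Hfg_2)\ge Q\big(H(f-f_1)g_2\big)\ge-\frac13\int\operatorname{Cov}_\mu(f(w,\cdot),g_2)\,d\mu(w)=-\frac B3 .$$
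The same bound holds for $Q(Hf_2g)$. Hence $P(fg)\ge B/3$.

Finally, by the linearity of $\Lambda$,
$$|Pf|=|Q(Hf)|\le\int\Lambda(f(w,\cdot))\,d\mu(w)=\Lambda(f_2),$$
and similarly for $g$. By (1), $Pf\cdot Pg\le B/3\le P(fg)$. ∎

### 3.2 Associated alternatives that are hard to detect

Let $r\ge5$ and $q\le r$. Let $\pi$ be a product law on $\{0,\dots,m\}^q$ under which $|\xi|$ has mean $t_0$ and variance at most $v$, where $v>0$. Put
$$t_-=\lfloor t_0-2\sqrt v\rfloor,\qquad t_+=\lceil t_0+2\sqrt v\rceil,\qquad \mathcal W=\{\xi:t_-<|\xi|<t_+\}.$$
We assume that, for some number $N$,
$$0\le t_-,\qquad t_+\le mq,\qquad \max_{\xi\in\mathcal W}\pi(\xi)\le\frac1N,\qquad N\ge144(mr)^{12}.\tag{4}$$

**Theorem 3.2.** *Under (4) there is an associated law $\mu$ on $\{0,\dots,m\}^d$, with $d\le q+4\sqrt v+3$ and inter-association at most $4v+9$. Furthermore, with $Q=\mu\otimes\mu$, there is a random law $P_D=(1+H_D)Q$, with both marginals equal to $\mu$, such that*

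- *$d_{TV}(P_D,Q)\ge1/36$ for every $D$;*
- *$P_D$ is associated with probability at least $1-e^{-N}$;*
- *for an independent copy $D'$ of $D$ and every $n$,*
$$E\big[Q\big((1+H_D)(1+H_{D'})\big)\big]^n\le\exp\Big(\frac{2n^2}{N^2}+\frac{4(mr)^4n}{N}\Big).\tag{5}$$

**Proof of Theorem 3.2.** Put $p=(mr)^{-2}$, $\theta=1/8$ and $\lambda=N^{-1/2}$. By (4), $\lambda\le p^3/12$.

*The marginal law.* Let $\mathbf 0$ and $\mathbf m$ be the least and the greatest point of $\{0,\dots,m\}^q$. Neither belongs to $\mathcal W$. Let $\xi$ have the law
$$\bar\pi=(1-2p)\pi+p\delta_{\mathbf 0}+p\delta_{\mathbf m}.$$
Chebyshev's inequality gives $\bar\pi(\mathcal W)\ge\frac34(1-2p)\ge\frac23$. For increasing $f$, write $[f]=f(\mathbf m)-f(\mathbf 0)$. The three components of $\bar\pi$ are associated and stochastically ordered. Conditioning on the component, we get
$$\operatorname{Cov}(f(\xi),g(\xi))\ge p^2[f][g]\quad\text{for all increasing }f,g.\tag{6}$$

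Let $\sigma$ be a uniform sign independent of $\xi$. Define
$$t(\xi)=\min(\max(|\xi|,t_-),t_+)-t_-,\qquad Z=t(\xi)+\frac{1+\sigma}2,$$
and let $\mu$ be the law of
$$V=\big(\xi,\ 1\{Z\ge1\},\dots,1\{Z\ge t_+-t_-+1\}\big).$$
Its dimension is as claimed. Since $\operatorname{Var}|\xi|\le v+2$,
$$S(V)\le\operatorname{Var}|V|\le4\operatorname{Var}|\xi|+\tfrac14\le4v+9 .$$

*Increasing functions of $V$.* The vector $V$ determines $(\xi,\sigma)$. An increasing function of $V$ has the form $F=F_0(\xi)+\sigma F_1(\xi)$ with $F_1\ge0$. It has the following additional property:
$$F_0+\gamma F_1\text{ is increasing for every function }\gamma\text{ with }|\gamma|\le1_{\mathcal W}.\tag{7}$$
Indeed, let $\xi\le\xi'$ and $\xi\ne\xi'$. If neither point is in $\mathcal W$, we use $F(\xi,\sigma)\le F(\xi',\sigma)$. Otherwise $t(\xi')\ge t(\xi)+1$, and so $F(\xi,+1)\le F(\xi',-1)$.

For increasing $F,G$ we thus have
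$$\Gamma:=\operatorname{Cov}_\mu(F,G)=\operatorname{Cov}(F_0,G_0)+E(F_1G_1),$$
with both terms nonnegative. Hence $\mu$ is associated. Taking $\gamma=1_{\mathcal W}$ in (7) also shows that
$$0\le F_1\le[F_0]\quad\text{on }\mathcal W.\tag{8}$$

By (7) and Lemma 2.1(a), whenever $|\gamma|\le1_{\mathcal W}$,
$$|\mu(\sigma\gamma\tilde F\tilde G)|=|\operatorname{Cov}(F_0,\gamma G_1)+\operatorname{Cov}(\gamma F_1,G_0)|\le2\Gamma.\tag{9}$$
For the same reason,
$$E(F_11_{\mathcal W})\,E(G_11_{\mathcal W})=E(F_1G_11_{\mathcal W})-\operatorname{Cov}(F_11_{\mathcal W},G_11_{\mathcal W})\le\Gamma.\tag{10}$$

Let
$$z(\xi)=\frac{1\{\xi=\mathbf m\}}{\bar\pi(\mathbf m)}-\frac{1\{\xi=\mathbf 0\}}{\bar\pi(\mathbf 0)}.$$
Then $|z|\le1/p$, $Ez=0$, $Ez^2\le2/p$ and $\mu(zF)=[F_0]$. At $\mathbf 0$ and at $\mathbf m$, the product $\tilde F_0\tilde G_0$ lies between $0$ and $[F_0][G_0]$. Hence, by (6),
$$|\mu(z\tilde F\tilde G)|\le[F_0][G_0]+p^{-1}E(F_1G_1)\le p^{-2}\Gamma.\tag{11}$$

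*The perturbation.* By greedy grouping, divide $\mathcal W$ into at most $N+1$ cells with $\bar\pi$-masses $\pi_i\le2/N$. Let $D(\xi,\xi')$ equal an independent uniform sign $D_{ij}$ on each product of two cells, and zero outside $\mathcal W^2$. Define
$$H_D=\theta\,\sigma\sigma'D(\xi,\xi')+\lambda\,z(\xi)z(\xi').$$
The two terms have disjoint supports, $|H_D|\le1$, and all sections are centered. Thus $P_D$ is a probability law with marginals $\mu$, and
$$d_{TV}(P_D,Q)\ge\frac\theta2\,\bar\pi(\mathcal W)^2\ge\frac1{36}.$$

*Association.* We apply Lemma 3.1 with the linear functional
$$\Lambda(F)=\theta E(F_11_{\mathcal W})+\frac\lambda p\big(F_0(\mathbf m)-F_0(\mathbf 0)\big).$$
By (6), (8) and (10),
$$\Lambda(F)\Lambda(G)\le\theta^2\Gamma+\frac\lambda p\Big(2\theta+\frac\lambda p\Big)[F_0][G_0]\le\Big(\theta^2+\frac\lambda{p^3}\Big)\Gamma\le\frac\Gamma3,$$
which is (1).

Every section of $H_D$ has the form $\theta\sigma\gamma+\lambda'z$, with $|\gamma|\le1_{\mathcal W}$ and $|\lambda'|\le\lambda/p$. The first inequality in (2) is then immediate. The second follows from (9) and (11), because $2\theta+\lambda p^{-3}\le1/3$.

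The integral in (3) equals
$$\theta E\big(D(\xi,\xi')F_1(\xi)G_1(\xi')\big)+\lambda[F_0][G_0].$$
By (8), it is nonnegative provided that
$$\max_{x_i,y_j\in\{-1,1\}}\ \sum_{i,j}\pi_i\pi_jD_{ij}x_iy_j\le\frac\lambda\theta=\frac8{\sqrt N}.\tag{12}$$
Since $\sum_{i,j}(\pi_i\pi_j)^2\le4/N^2$, Hoeffding's inequality and a union bound show that (12) fails with probability at most $4^{N+1}e^{-8N}\le e^{-N}$.

*The second moment.* We have
$$Q\big((1+H_D)(1+H_{D'})\big)=1+\theta^2\sum_{i,j}\pi_i\pi_jD_{ij}D'_{ij}+\lambda^2(Ez^2)^2 .$$
The inequalities $1+x\le e^x$ and $\cosh x\le e^{x^2/2}$ now give (5). ∎

**Remark 3.3.** Adding the total $|\xi|$ to make an arbitrary bounded function increasing is a familiar device for Boolean functions. The term $\sigma\sigma'D(\xi,\xi')$ has the form of the no-signalling correlations of [11]. The point of Lemma 3.1 is that only the very small positive term $\lambda z(\xi)z(\xi')$ is needed to make such a correlation associated.

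### 3.3 The minimax sample size

**Theorem 3.4.** *For all large $r$,*

- *$e^{c\Psi}\le n^*(\mathcal A(r,s))\le e^{C\Psi}$ for every $s\ge0$;*
- *$(m+1)^{r-C\sqrt r}\le n^*(\mathcal A_m(r,s))\le Cr^{10}(m+1)^r$ if $s\ge3m^2r$ and $\varepsilon\le1/36$.*

*The lower bounds hold even if the laws of $X$ and of $Y$ are known.*

**Proof of Theorem 3.4.** The upper bounds are given by Theorem 2.3. For the lower bounds we use two reductions.

First, integer-valued examples yield mixed ones. Let $(V,V')$ be an associated pair of vectors with entries in $\{0,\dots,m\}$ and dimensions at most $r$. Pad both to dimension $r$ with independent fair bits, and put
$$X=\tfrac32V+\tfrac12U,\qquad Y=V',\tag{13}$$
where $U$ is independent and uniform on $(0,1)^r$. Then $(X,Y)$ is associated, $X\in(0,2m]^r$ is absolutely continuous, and $S(X)=\frac94S(V)$. Different values of $V$ correspond to boxes at distance at least one. Therefore every $[0,1]$-valued function of $(V,V')$ extends to a function allowed in the definition of $\rho$. So $\rho$ is at least the total variation distance of $(V,V')$ from independence. The added variables carry no information.

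Second, we use Le Cam's method. Suppose that two independent draws $\ell,\ell'$ of a random density with respect to $Q$ satisfy
$$E[Q(\ell\ell')]^n\le3/2.\tag{14}$$
Then the mixture of the $n$-fold alternatives is within total variation distance $0.36$ of $Q^n$. If the random law is an allowed alternative with probability at least $0.9$, conditioning on this event leaves the distance below $1/2$. Hence $n^*>n$.

*Bounded counts.* Take $q=r-\lceil2m\sqrt r\rceil-3$, $\pi$ uniform, $v=m^2r/4$ and $N=(m+1)^q$. For large $r$, condition (4) holds, $d\le r$ and $\frac94(4v+9)\le3m^2r$. By (5), inequality (14) holds for $n\le cN/(mr)^4$. This proves the second statement.

*The first statement for $k\ge k_0$.* Here $k_0$ is a large constant. Choose $J=J(\varepsilon)$ such that $1-2\exp(-2J/72^2)\ge\varepsilon$. Take
$$m=1,\qquad q=\Big\lfloor\frac r{2J}\Big\rfloor,\qquad v=\Big\lfloor\frac{k-1}{11J}\Big\rfloor,\qquad \pi=\mathrm{Bernoulli}(v/q)^{\otimes q}.$$
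For large $k_0$ we have $v\ge16$ and $q/v\ge er/k$. Consequently $0\le t_-$, $t_+\le q$ and $q+4\sqrt v+3\le r/J$.

On $\mathcal W$ we have $|\xi|\ge v/2$, so we may take $N=(er/k)^{v/2}\ge e^{c\Psi}$, where $c$ does not depend on $k_0$. If $k\le\sqrt r$, then $\Psi\ge\frac{k_0}2\log r$. Otherwise $\Psi\ge\sqrt r$. Hence $N\ge r^{13}$ for large $k_0$ and $r$, and (4) holds.

Use $J$ independent copies of the construction of Theorem 3.2 on disjoint blocks of coordinates, and apply (13). The inter-association of either vector is at most
$$\tfrac94J(4v+9)\le11Jv\le s .$$
In each block, some event is more likely under the alternative than under the null by at least $1/36$. Counting these events and applying Hoeffding's inequality gives $\rho\ge1-2\exp(-2J/72^2)\ge\varepsilon$.

The law is associated with probability at least $1-Je^{-N}$. The bound (5) is raised to the power $J$, so (14) holds for $n\le cN/r^4$. Therefore $n^*\ge\sqrt N\ge e^{c\Psi}$.

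*The first statement for $k<k_0$.* It suffices to show that $n^*\ge cr$ when $s=0$. We use a random matching, as in [3]. Code bits as signs. For a uniform random permutation $\omega$, consider the density
$$\ell_\omega(x,y)=\prod_{i=1}^r(1+\varrho x_iy_{\omega(i)}),\qquad\varrho=A/\sqrt r,$$
with respect to the uniform law. This law consists of independent, positively correlated binary pairs. Thus it is associated and has no inter-association.

Chebyshev's inequality for $\sum_ix_iy_{\omega(i)}$ shows that its distance from independence is at least $1-8/A^2$. This is at least $\varepsilon$ for a suitable constant $A$.

If $\omega^{-1}\omega'$ has cycle lengths $l_1,l_2,\dots$ and $\Phi$ fixed points, then
$$Q(\ell_\omega\ell_{\omega'})=\prod_i(1+\varrho^{2l_i})\le\exp(\varrho^2\Phi+r\varrho^4).$$
All factorial moments of $\Phi$ are at most one, so $Ee^{t\Phi}\le\exp(e^t-1)$ for $t\ge0$. The left side of (14) is therefore at most $\exp(e^{nA^2/r}-1+nA^4/r)$, which is at most $3/2$ for $n\le cr$. ∎

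The proof also shows that $\Psi/\log r\to\infty$ when $k\to\infty$. This gives the following statement.

**Corollary 3.5.** *For a sequence $s_r\ge0$, the sample size $n^*(\mathcal A(r,s_r))$ is bounded by a polynomial in $r$ if and only if $s_r$ is bounded.*

## 4 Power in monotone factor models

Many familiar associated laws are increasing functions of independent variables. Examples include factor models with nonnegative loadings and, through sequential quantile transforms, laws with a strictly positive MTP$_2$ density (see [7]). For bounded models of this type, inter-association has a polynomial cost, whose exact order we now determine.

**Theorem 4.1.** *Every $P\in\mathcal F_m(r,s)$ satisfies $\rho(P)\le2\kappa(P)$, and $n^*(\mathcal F_m(r,s))\le C(r+s)^2$ for all $s\ge0$. If $r$ is large and $r\le s\le r^2$, then $n^*(\mathcal F_m(r,s))\ge cs^2$.*

**Proof of Theorem 4.1.** *The inequality.* We use the standard resampling interpolation. Let $(X,Y)=(x(W),y(W))$, where $W$ has independent components. Let $W'$ be an independent copy of $W$. Obtain $W^{\le i}$ from $W$ by replacing its first $i$ components with those of $W'$, and $W^{i}$ by replacing only the $i$th.

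Put $X^{(i)}=x(W^i)$ and $Y^{(i)}=y(W^{\le i})$. Telescoping, and then exchanging $W_i$ with $W'_i$, gives
$$Pf-Qf=\frac12\sum_iE\big[f(X,Y^{(i-1)})-f(X,Y^{(i)})-f(X^{(i)},Y^{(i-1)})+f(X^{(i)},Y^{(i)})\big].$$
The vectors $X-X^{(i)}$ and $Y^{(i-1)}-Y^{(i)}$ are either both nonnegative or both nonpositive, and the second is integer-valued. For $f$ as in the definition of $\rho$, the bracket is therefore at most
$$2\big(|X|-|X^{(i)}|\big)\big(|Y^{(i-1)}|-|Y^{(i)}|\big).$$
This is twice the bracket for $f(x,y)=|x||y|$. Hence $\rho\le2\kappa$.

*The upper bound.* From two independent observations form $A=|X|-|X'|$ and $B=|Y|-|Y'|$. The pair $(A,B)$ is associated, takes values in $[-2mr,2mr]^2$, and satisfies $E(AB)=2\kappa$. The functions $4mrt\pm t^2$ are increasing on this range, so Lemma 2.1(a) yields
$$E(A^2B^2)\le EA^2\,EB^2+Cr^2\kappa\le C(r+s)^2+Cr^2\kappa .$$
Reject when the average of $AB$ over $\lfloor n/2\rfloor$ disjoint pairs exceeds $\varepsilon/2$. Under the null $\kappa=0$, and under the alternative $\kappa\ge\varepsilon/2$. By Chebyshev's inequality, $n\ge C(r+s)^2$ suffices.

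*The lower bound.* Fix an integer $L\ge2$ with $1-1/L\ge\varepsilon$. Put $q=\lceil10\log_2r\rceil$ and $w=\lfloor\sqrt s/(4L)\rfloor$. Take the following independent variables:

- $\xi$ uniform on $\{0,1\}^q$;
- $\zeta$ uniform on $\{0,\dots,L-1\}$;
- $G$ on $\{0,\dots,w\}$, with $P(G=j)$ proportional to $\min(j,w-j)^2$.

For a function $D:\{0,1\}^q\to\{0,\dots,L-1\}$, put
$$Z=L(G+|\xi|+\zeta)+\big((\zeta+D(\xi))\bmod L\big).$$
This is an increasing function of $(G,\xi,\zeta)$. Let $V$ consist of $\xi$ and the indicators $1\{Z\ge j\}$ for $1\le j\le L(w+q+L)$. For large $r$, its dimension is at most $\sqrt s/2\le r$, and so $\frac94S(V)\le s$.

Construct $V'$ in the same way from independent copies $G',\xi'$, another function $D'$, and the *same* $\zeta$. Through (13), both this law and the product of its marginals belong to $\mathcal F_m(r,s)$. Each of $V,V'$ determines $\zeta$, so $\rho\ge1-1/L\ge\varepsilon$.

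Choose $D,D'$ independently and uniformly at random, under both the null and the alternative. Except with probability at most $n^22^{-q}$, no value of $\xi$ and no value of $\xi'$ is repeated in the sample. In that case the residues modulo $L$ are independent uniform variables, independent of the remaining data. The problem then reduces to distinguishing samples of $(G+\zeta,G'+\zeta)$ from samples of $(G+\zeta,G'+\zeta')$, where $\zeta'$ is an independent copy of $\zeta$.

Let $p_i$ be the probability function of $G+i$, let $\bar p=L^{-1}\sum_{i<L}p_i$, and let $h_i=p_i/\bar p-1$. We have $p_i\le L\bar p$ and $|\sqrt{p_i}-\sqrt{\bar p}|\le Cw^{-3/2}$, on a support of at most $w+L$ points. Thus $\|h_i\|^2_{L^2(\bar p)}\le Cw^{-2}$.

The likelihood ratio of one reduced observation is $1+L^{-1}\sum_ih_i\otimes h_i$. Its $\chi^2$ divergence is therefore at most $Cw^{-4}\le Cs^{-2}$. For $n\le cs^2\le r^4$, the two mixtures are at total variation distance at most
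$$r^{-2}+\tfrac12\big(e^{Cn/s^2}-1\big)^{1/2}<\tfrac12 .$$
This completes the proof. ∎

**Remark 4.2.** Kahn [6] showed that an associated law need not be an increasing function of independent variables. The examples of Section 3 give a quantitative separation. Take $m=1$ and $\pi$ uniform. Applying (8) and (12) with $F=G=|V|$ gives associated laws with
$$\rho\ge1/36,\qquad \kappa\le2^{-r/2+O(\sqrt r)},$$
whereas $\rho\le2\kappa$ in every monotone factor model. By Lemma 2.2(b) and the rounding step in the proof of Theorem 2.3, the exponent $r/2$ is the largest possible for binary $Y$.

## 5 Conclusion

Inter-association limits the worst-case power of every independence test for mixed vectors. Over associated laws with bounded average means, at a fixed distance from independence, the logarithm of the required sample size is of order $k\log(er/k)$, and a suitably tuned $I_n$ on truncated data attains this order. For bounded data with $s\ge3m^2r$ and $\varepsilon\le1/36$, the statistic $I_n$ attains the exact exponential rate. In bounded monotone factor models, the required sample size grows from order $r^2$ to order $r^4$ as $s$ grows from $r$ to $r^2$.

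These are minimax statements, and they do not describe the power at the particular copulas simulated in [2]. We have not determined the constant in front of $\Psi$, its dependence on $\varepsilon$, or the exact cost of inter-association within the smaller class of MTP$_2$ laws.
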